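\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Superconvergence of a Cascadic Multigrid Method for Eigenvalue Problems on Regularly Refined Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cascadic multigrid method of Han and Xie computes an eigenpair with algebraic error $O(h)$ in linear work. It is shown here that linear work gives a higher order. We consider linear elements on regularly refined simplicial meshes of a convex polytope in dimension $d=2,3$, a sufficiently fine coarse space, and an eigenvalue of any multiplicity whose eigenfunctions lie in $H^{2+r}$, $0<r<1/2$. For every $0<\rho<\min\{r,\frac{d-1}{d+1}\}$, conjugate gradient smoothing with suitable step numbers gives the algebraic errors $O(h^{1+\rho})$ in the energy norm and $O(h^{2+2\rho})$ for the eigenvalue. The algorithm needs no change for constant coefficients, and $2^d-1$ extra Jacobi sweeps per level for Lipschitz coefficients. If the coarse mesh size is $h^\theta$ with a suitable $\theta<1$, the algebraic error in $L^2$ is $o(h^2)$, and the work outside the coarse eigenvalue problems stays linear.
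\end{abstract}

\section{Introduction}

Cascadic multigrid methods, developed in \cite{BornemannDeuflhard,Shaidurov}, pass once through a sequence of nested meshes and only smooth on each of them. More steps are spent on the coarser levels. In this way the algebraic error in the energy norm reaches the order of the discretization error, with work proportional to the number of unknowns. The classical theory gives no higher order, and Bornemann and Krause \cite{BornemannKrause} proved that the method with linear elements cannot be optimal in $L^2$. For boundary value problems on structured meshes, more accuracy has been obtained by changing the transfer between the levels. This is the extrapolation cascadic multigrid method \cite{ChenHuXieLi,ChenShiHu,HuRenHePan}, which builds its starting value from two earlier levels by extrapolation and higher order interpolation. A related use of a few smoothing steps, as a postprocessing in an enriched space, is studied in \cite{LiShuiZikatanov}.

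For eigenvalue problems, Han and Xie \cite{HanXie} (see also the journal version \cite{HanXieXu}) combined the cascade with the multilevel correction scheme of \cite{LinXie,XieJCP}. On each level they smooth a source problem and then solve a small eigenvalue problem on a coarse space $V_H$ augmented by the result. Let $h_n$ and $N_n$ be the mesh size and the dimension of the finest level. For a simple eigenvalue on a convex domain, their main theorem \cite[Theorem 3.3]{HanXie} gives an algebraic error $O(\gamma h_n)$ with work $O(\gamma^{-1/\alpha}N_n)$, provided $\alpha d>1$. Here $\alpha=1$ for the conjugate gradient (CG) method and $\alpha=1/2$ for the classical relaxations. A cascade based on power iteration is analyzed in \cite{Urschel}, and nonlinear and adaptive versions are given in \cite{HanXieGPE,XuHuangChenMa}. These works also aim at the order of the discretization error. To guarantee an algebraic error $O(h_n^{1+\rho})$, the estimate of \cite{HanXie} requires work of order $N_n^{1+\rho/(\alpha d)}$. The estimate for the full multigrid eigensolver \cite[Theorem 3.2]{XieFMG} requires work of order $N_n\log N_n$.

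The purpose of this paper is to reach such an error in linear work, without extrapolation or higher order interpolation. We treat linear elements on regularly refined simplicial meshes of a convex polygon or polyhedron, with a Lipschitz coefficient and a sufficiently fine $V_H$. The eigenvalue may be multiple. Suppose that its eigenfunctions lie in $H^{2+r}$ with $0<r<1/2$, and let $0<\rho<\min\{r,\frac{d-1}{d+1}\}$. For CG smoothing with suitable step numbers, the results are as follows.
\begin{enumerate}
\item The algebraic error is $O(h_n^{1+\rho})$ in the energy norm and $O(h_n^{2+2\rho})$ for the eigenvalue, and the work is $O(N_n)$. For a constant coefficient this holds for the method of \cite{HanXie} as it stands. For a general coefficient, $2^d-1$ weighted Jacobi sweeps are added on each level. Without the extra regularity, the energy error is still $o(h_n)$.
\item For the same algorithms with $H\approx h_n^\theta$ and an explicit range of $\theta<1$, the algebraic error in $L^2$ is $o(h_n^2)$. The work outside the small eigenvalue problems is $O(N_n)$.
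\item For a general coefficient and no added sweeps, the accuracy $\gamma h_n$ costs $O(N_n\log(2/\gamma))$ instead of $O(N_n/\gamma)$, as long as $Ch_n^\rho\le\gamma\le1$.
\end{enumerate}
Other smoothers are covered too, with exponents that depend on $\alpha$. Our estimate is uniform in the mesh size of the first level. For a fixed coarse space, an example on the square with Chebyshev smoothing shows that the exponent in this uniform estimate cannot be raised.

The proof rests on a description of the difference between two consecutive Ritz projections. Its leading part consists of $2^d-1$ alternating sign patterns with slowly varying amplitudes. These are approximate eigenvectors of the stiffness matrix, so a fixed number of well chosen steps removes them. Looking at such modes with frozen coefficients is the idea of local mode analysis \cite{Brandt}. The cancellation on edge patches that we use comes from the theory of gradient superconvergence \cite{BrandtsKrizek}, and the use of superconvergence in a cascade goes back to the extrapolation methods cited above.

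Section 2 collects the finite element estimates that we need. The method is described and analyzed in Section 3. Section 4 discusses examples, including the lower bound, and Section 5 contains some concluding remarks.

\section{Finite element method for eigenvalue problem}

Let $\Omega\subset\R^d$ ($d=2,3$) be a bounded convex polygon or polyhedron. Let $\cA$ be a symmetric, uniformly positive definite and Lipschitz continuous matrix function on $\overline\Omega$. We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$, and set $V=H_0^1(\Omega)$ and
\[
a(u,v)=\int_\Omega\nabla u\cdot\cA\nabla v\,dx,\qquad b(u,v)=\int_\Omega uv\,dx,
\]
with the induced norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The problem
\begin{equation}\label{evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V,
\end{equation}
has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$. Then $\|Tf\|_2\le C\|f\|_b$ by \cite[Theorem 3.2.1.2]{Grisvard}.

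We fix an eigenvalue $\lambda$, with eigenspace $M(\lambda)$ and index set $\cI=\{i:\lambda_i=\lambda\}$. Let $G\in(0,1/\lambda]$ be the distance from $1/\lambda$ to the rest of the spectrum of $T$.

The meshes are regular refinements of an arbitrary conforming simplicial mesh $\cK$ of $\Omega$. Number the vertices of $\cK$, and list the vertices $x_0,\dots,x_d$ of each $K\in\cK$ in this order. Let $h_0$ be the largest of all the lengths $|x_i-x_{i-1}|$, and put $t_i=(x_i-x_{i-1})/h_0$. The \emph{lattice triangulation} of $\R^d$ that belongs to $K$ and $h>0$ has the nodes $x_0+h\sum_ij_it_i$, $j\in\mathbb Z^d$. Its cells have the vertices
\[
y,\quad y+ht_{\pi(1)},\quad\dots,\quad y+h(t_{\pi(1)}+\dots+t_{\pi(d)}),
\]
where $y$ is a node and $\pi$ is a permutation. For $h=h_0,h_0/2,h_0/4,\dots$ it subdivides $K$. These subdivisions form nested, conforming and quasi-uniform meshes $\cT_h$ of $\Omega$ (cf.\ \cite{Bey}). This is midpoint refinement for $d=2$ and Freudenthal's refinement for $d=3$.

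Let $V_h\subset V$ be the linear finite element space on $\cT_h$, let $I_h$ be nodal interpolation, and let $\varphi_x$ be the hat function of the node $x$.

The letter $C_0$ stands for constants that depend only on $\lambda$ and on the spectrum of (\ref{evp}). Constants $C$ may also depend on $\Omega$, $\cA$, $\cK$, the smoother and the fixed parameters in our statements. They do not depend on the mesh sizes, the number of levels or the number of smoothing steps.

For a finite dimensional space $W\subset V$, let $P_W$ be the $a$-orthogonal projection onto $W$. Let $(\lambda_j^W,u_j^W)$ be the Ritz pairs of (\ref{evp}) in $W$, in increasing order and $b$-orthonormal. For $W=V_h$ we write $P_h$ and $(\bar\lambda_{j,h},\bar u_{j,h})$, and we denote by $\bar E_h$ the $b$-orthogonal projection onto ${\rm span}\{\bar u_{i,h}:i\in\cI\}$. Put
\[
\eta_a(h)=\sup_{\|f\|_b=1}\|Tf-P_hTf\|_a .
\]
Interpolation and duality give
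\begin{equation}\label{duality}
\eta_a(h)\le Ch,\qquad \|v\|_b\le\eta_a(h)\|v\|_a\quad\text{for $v\in V$ with $P_hv=0$}.
\end{equation}

The next two lemmas are standard in substance (cf.\ \cite{BabuskaOsborn}). We prove them because their constants have to be uniform in $W$.

\begin{lemma}\label{ritz}
Assume $\eta_a(H)^2\le G/4$ and $V_H\subset W$, and put
\[
\xi(W)=\sup\{\|w-P_Ww\|_b:\ w\in M(\lambda),\ \|w\|_b=1\}.
\]
Then $M(\lambda)$ has a $b$-orthonormal basis $\{w_i\}_{i\in\cI}$ such that
\begin{equation}\label{ritz_est}
|\lambda_i^W-\lambda|+\|u_i^W-w_i\|_b+\|\lambda_i^Wu_i^W-\lambda w_i\|_b+\|u_i^W-P_Ww_i\|_a\le C_0\xi(W).
\end{equation}
\end{lemma}

\begin{proof}
The operator $P_WT$ is selfadjoint and nonnegative on $L^2(\Omega)$, and its nonzero eigenvalues are the numbers $1/\lambda_j^W$. Since
\[
b((T-P_WT)f,g)=a((I-P_W)Tf,(I-P_W)Tg),
\]
the norm of $T-P_WT$ is at most $\eta_a(H)^2\le G/4$. Hence $\xi(W)\le\lambda G/4$. The min-max principle shows that $\dim W\ge\max\cI$ and
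\begin{equation}\label{gap}
\Big|\frac1{\lambda_j^W}-\frac1\lambda\Big|\le\frac G4\quad(j\in\cI),\qquad
\Big|\frac1{\lambda_j^W}-\frac1\lambda\Big|\ge\frac{3G}4\quad(j\notin\cI).
\end{equation}

Let $F$ be the $b$-orthogonal projection from $M(\lambda)$ to ${\rm span}\{u_i^W:i\in\cI\}$. For $w\in M(\lambda)$ we have $(P_WT-\lambda^{-1})w=\lambda^{-1}(P_Ww-w)$. So (\ref{gap}) gives
\[
\|w-Fw\|_b\le\delta\|w\|_b,\qquad\delta:=\frac{4\xi(W)}{3\lambda G}\le\frac13 .
\]
In the polar decomposition $F=U|F|$, the eigenvalues of $|F|$ therefore lie in $[1-\delta,1]$, and $U$ is a bijective isometry. Put $w_i=U^{-1}u_i^W$. Then $\|u_i^W-w_i\|_b\le2\delta$ and $b(u_i^W,w_i)=b(w_i,|F|w_i)\ge2/3$. The identity
\[
\big(1/\lambda_i^W-1/\lambda\big)\,b(u_i^W,w_i)=\lambda^{-1}b(u_i^W,P_Ww_i-w_i)
\]
and the bound $\lambda_i^W\le4\lambda/3$ give $|\lambda_i^W-\lambda|\le C_0\xi(W)$. This controls the first three terms of (\ref{ritz_est}). For the last term, use
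\[
u_i^W-P_Ww_i=P_WT(\lambda_i^Wu_i^W-\lambda w_i)
\]
and $\|Tf\|_a\le\lambda_1^{-1/2}\|f\|_b$.
\end{proof}

For $V_H\subset W\subset V_h$ we measure the quality of $W$ by
\begin{equation}\label{def_e}
e_h(W)=\Big(\sum_{i\in\cI}\|(P_h-P_W)w_i\|_a^2\Big)^{1/2}.
\end{equation}
This is a Hilbert--Schmidt norm, so it is the same for all $b$-orthonormal bases $\{w_i\}$ of $M(\lambda)$. By (\ref{duality}),
\begin{equation}\label{xi_e}
\xi(W)\le Ch^2+\eta_a(H)e_h(W).
\end{equation}

\begin{lemma}\label{algebraic}
Assume $\eta_a(H)^2\le G/4$ and $V_H\subset W\subset V_h$, and put $e=e_h(W)+h^2$. Then for $i\in\cI$,
\[
\|u_i^W-\bar E_hu_i^W\|_a\le Ce,\qquad\|u_i^W-\bar E_hu_i^W\|_b\le CHe,\qquad0\le\lambda_i^W-\bar\lambda_{i,h}\le Ce^2 .
\]
\end{lemma}

\begin{proof}
With the basis of Lemma \ref{ritz}, consider
\[
R_i:=\lambda_i^WP_hTu_i^W-u_i^W=(P_h-P_W)\big(w_i+T(\lambda_i^Wu_i^W-\lambda w_i)\big).
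\]
From (\ref{ritz_est}), (\ref{xi_e}) and (\ref{duality}) we get $\|R_i\|_a\le Ce$ and $\|R_i\|_b\le CHe$. The coefficient of $\bar u_{j,h}$ in $R_i$ equals its coefficient in $u_i^W$ multiplied by $\lambda_i^W(1/\bar\lambda_{j,h}-1/\lambda_i^W)$. For $j\notin\cI$ this factor has modulus at least $\lambda G/2$, by (\ref{gap}) for $W$ and for $V_h$. The first two estimates follow.

The inequality $\bar\lambda_{i,h}\le\lambda_i^W$ is the min-max principle. By counting dimensions, there is $v\in{\rm span}\{u_j^W:j\in\cI,\ j\ge i\}$ with $\|v\|_b=1$ that is orthogonal to $\bar u_{j,h}$ for all $j\in\cI$ with $j>i$. Then
\[
\lambda_i^W\le\|v\|_a^2=\|\bar E_hv\|_a^2+\|v-\bar E_hv\|_a^2\le\bar\lambda_{i,h}+Ce^2.\qedhere
\]
\end{proof}

\section{Cascadic multilevel correction scheme and its superconvergence}

From the family of Section 2 we take spaces
\[
V_H\subseteq V_{h_1}\subset V_{h_2}\subset\dots\subset V_{h_n},\qquad h_k=h_{k-1}/2 .
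\]
The choice $\cT_H=\cK$ is allowed, so the coarse mesh need not have any structure.

We first describe the smoothers for the source problem
\begin{equation}\label{source}
a(\widehat u,v)=b(f,v),\qquad\forall v\in V_h .
\end{equation}
Consider an iteration whose steps cost $O(\dim V_h)$ operations each. We call it a \emph{smoother of order $\alpha>0$} if for every $m\ge1$ there is a linear operator $S$ on $V_h$ with
\begin{equation}\label{smoothing}
\|Sv\|_a\le\|v\|_a,\qquad\|Sv\|_a\le\frac{C}{hm^\alpha}\|v\|_b,
\end{equation}
such that $m$ steps turn any initial error $v$ into an error of energy norm at most $\|Sv\|_a$. Symmetric Gauss--Seidel and SSOR have order $1/2$ (cf.\ \cite{BornemannDeuflhard,Hackbusch}).

Polynomial smoothers are built from the operator $B:V_h\to V_h$ given at the interior nodes by
\[
(Bv)(x)=\frac{a(v,\varphi_x)}{D_x},\qquad D_x=\Lambda h^{d-2}\quad\text{or}\quad D_x=\Lambda a(\varphi_x,\varphi_x).
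\]
We call these choices the scalar and the diagonal scaling. The constant $\Lambda$ is fixed so that $D_x\ge\sum_y|a(\varphi_y,\varphi_x)|$ for all $h$ and $x$, where $y$ runs over all nodes. The operator $B$ is selfadjoint for $\langle v,w\rangle=\sum_xD_xv(x)w(x)$, and its spectrum lies in $(0,1]$. Moreover $\langle Bv,v\rangle=\|v\|_a^2$ and $\langle v,v\rangle\approx h^{-2}\|v\|_b^2$. Hence, for every polynomial $p$ and with maxima taken over $t\in[0,1]$,
\begin{equation}\label{calculus}
\begin{aligned}
\|p(B)v\|_a&\le\max|p(t)|\,\|v\|_a,&\qquad\|p(B)v\|_b&\le C\max|p(t)|\,\|v\|_b,\\
\|p(B)v\|_a&\le Ch^{-1}\max\sqrt t\,|p(t)|\,\|v\|_b,&\|Bv\|_b&\le Ch\|v\|_a .
\end{aligned}
\end{equation}
By Richardson and damped Jacobi iteration we mean the two iterations with $S=(I-B)^m$. They have order $1/2$. The polynomial
\[
p_m(t)=\frac{\sin((2m+1)\arcsin\sqrt t\,)}{(2m+1)\sqrt t},
\]
used in \cite{BornemannDeuflhard,Shaidurov}, has degree $m$. It satisfies $p_m(0)=1$, and $|p_m|\le1$ and $\sqrt t\,|p_m|\le1/(2m+1)$ on $[0,1]$. So the Chebyshev smoother $S=p_m(B)$ has order $1$.

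After $m$ steps of CG preconditioned by $D$, the energy error is at most $\|p(B)v\|_a$ for every $p$ of degree at most $m$ with $p(0)=1$. Thus CG has order $1$ as well. It does not depend on $\Lambda$, and the scalar scaling gives plain CG.

Next we introduce the sign patterns. For $\sigma\in\{0,1\}^d$ and a node $x=x_0+h\sum_ij_it_i$ of $K$, put $\chi_\sigma(x)=(-1)^{\sigma\cdot j}$. On the lattice triangulation for $K$ with $h=1$, let $\widehat\chi_\sigma$ be the piecewise linear function with these nodal values, and let $\widehat\varphi$ be the hat function of $x_0$. For $\sigma\ne0$ and $x\in K$ define
\begin{equation}\label{symbol}
s_\sigma(x)=\int_{\R^d}\nabla\widehat\chi_\sigma(y)\cdot\cA(x)\nabla\widehat\varphi(y)\,dy
=2^{-d}\int_Y\nabla\widehat\chi_\sigma(y)\cdot\cA(x)\nabla\widehat\chi_\sigma(y)\,dy,
\end{equation}
where $Y=\{x_0+\sum_iy_it_i:0\le y_i\le2\}$. To see the second equality, expand one factor $\widehat\chi_\sigma$ in hat functions; the $2^d$ nodes of a period contribute equally.

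Put $\mu_\sigma=s_\sigma/\Lambda$ for the scalar scaling. For the diagonal scaling, divide in addition by $\int\nabla\widehat\varphi\cdot\cA(x)\nabla\widehat\varphi\,dy$. Then $\mu_\sigma$ is positive and Lipschitz on each closed simplex $K$. At a node $x$ in the interior of $K$, freezing the coefficient gives
\begin{equation}\label{rowsum}
\frac1{D_x}\sum_y\chi_\sigma(x)\chi_\sigma(y)a(\varphi_y,\varphi_x)=\mu_\sigma(x)+O(h).
\end{equation}
The left side is at most $1$. Letting $h\to0$, we see that
\begin{equation}\label{mu_bounds}
\mu_*\le\mu_\sigma\le1\qquad\text{for all $\sigma\ne0$ and some $\mu_*\in(0,1/2]$}.
\end{equation}

We write ${\it Smooth}(V_h,f,v,m)$ for the result of one of the following processes, applied to (\ref{source}) with initial value $v$.
\begin{itemize}
\item[(A)] Do $m\ge J$ steps of CG. Here every $\mu_\sigma$ is assumed to be constant on each $K$, and $J\le(2^d-1)\,\#\cK$ is the number of distinct values that occur. The assumption holds if $\cA$ is constant. With the diagonal scaling, it also holds if $\cA$ is a scalar function times a constant matrix.
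\item[(B)] For each $\sigma\ne0$ in turn, do the Jacobi sweep
\begin{equation}\label{sweep}
v(x)\leftarrow v(x)+\frac{b(f,\varphi_x)-a(v,\varphi_x)}{h^{d-2}s_\sigma(x)}
\end{equation}
simultaneously at all interior nodes. If $x$ lies in several $K$, use any one of them. Then do $m$ steps of any smoother of order $\alpha$.
\item[(C)] Do $m$ steps of CG, Richardson or damped Jacobi iteration.
\end{itemize}
Cases (B) and (C) put no further condition on $\cA$. We set
\[
q=0\quad\text{in cases (A) and (B)},\qquad q=\sqrt{1-\mu_*}<1\quad\text{in case (C)}.
\]

\begin{algorithm}\label{alg}
Eigenvalue Cascadic Multigrid Method
\begin{enumerate}
\item Compute the Ritz pairs $(\lambda_i^{h_1},u_i^{h_1})$, $i\in\cI$, in $W_1=V_{h_1}$.
\item For $k=2,\dots,n$, put
\[
\widetilde u_i^{h_k}={\it Smooth}(V_{h_k},\lambda_i^{h_{k-1}}u_i^{h_{k-1}},u_i^{h_{k-1}},m_k),\qquad i\in\cI,
\]
and compute the Ritz pairs $(\lambda_i^{h_k},u_i^{h_k})$, $i\in\cI$, in
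\[
W_k=V_H+{\rm span}\{\widetilde u_i^{h_k}:i\in\cI\}.
\]
\end{enumerate}
\end{algorithm}

For a simple eigenvalue and in cases (A) and (C), this is Algorithm 3.2 of \cite{HanXie}. As in that paper, the small eigenvalue problems are taken to be solved exactly.

The regularity of the eigenfunctions enters the analysis through
\[
\kappa(\ell)=\sup_{w\in M(\lambda),\ \|w\|_b=1}\ \inf_Q\big(\|D^2w-Q\|_0+\ell\|Q\|_1\big),\qquad\ell>0 .
\]
Here $D^2w$ is the Hessian, and $Q$ runs over the symmetric matrix fields whose entries lie in $H_0^1(K)$ for each $K\in\cK$. Since $M(\lambda)$ is a finite dimensional subspace of $H^2(\Omega)$, the function $\kappa$ is bounded, and $\kappa(\ell)\to0$ as $\ell\to0$ by density. Also $\kappa(\ell)/\ell$ is nonincreasing. For rates we assume that, for some $0<r<1/2$,
\begin{equation}\label{reg}
w|_K\in H^{2+r}(K)\qquad\text{for all $w\in M(\lambda)$ and $K\in\cK$}.
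\end{equation}
For such $r$, the space $H^r(K)$ is the real interpolation space $(L^2(K),H_0^1(K))_{r,2}$; see \cite[Chapter 3 and Appendix B]{McLean}. So (\ref{reg}) implies
\begin{equation}\label{kappa_r}
\kappa(\ell)\le C\ell^r .
\end{equation}

Let $V_h^0$ consist of the functions in $V_h$ that vanish on every $\partial K$. For $c\in V_h^0$, products such as $\chi_\sigma c$ and $\mu_\sigma c$ are taken node by node, and they belong to $V_h^0$. The next lemma is the basis of the analysis.

\begin{lemma}\label{decomposition}
Let $w\in M(\lambda)$ with $\|w\|_b=1$, and let $h\le h_0/2$ and $\ell\ge h$. Then
\begin{equation}\label{dec}
(P_h-P_{2h})w=\sum_{\sigma\ne0}\chi_\sigma c_\sigma+v+R,
\end{equation}
where $c_\sigma\in V_h^0$ and $v,R\in V_h$ satisfy
\begin{equation}\label{dec_est}
\|R\|_b+\ell\|v\|_a+\ell\|c_\sigma\|_a\le Ch^2\kappa(\ell),\qquad\|c_\sigma\|_b\le Ch^2 .
\end{equation}
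\end{lemma}

\begin{proof}
Take a nearly optimal field in the definition of $\kappa(\ell)$, and replace it on each $K$ by its Scott--Zhang interpolant \cite{ScottZhang}. This operator preserves zero boundary values, is stable in $H^1$, and has an $L^2$ error of at most $Ch$ times the $H^1$ norm. Since $h\le\ell$, we obtain a symmetric field $Q$ with entries in $V_h^0$ and
\begin{equation}\label{Q}
\|D^2w-Q\|_0+\ell\|Q\|_1\le C\kappa(\ell),\qquad\|Q\|_0\le C .
\end{equation}
For $g\in\{h,2h\}$ define
\[
\Psi_g=(I-I_g)\big(\tfrac12xx^{\top}\big),\qquad z_g=w-I_gw-Q:\Psi_g\in V,
\]
where the colon denotes the pointwise Frobenius product. We have $|\Psi_g|\le Ch^2$ and $|\nabla\Psi_g|\le Ch$. The same formula extends $\Psi_g|_K$ to the lattice triangulation of $\R^d$ for $K$ and $g$. This extension is continuous. It has the periods $gt_1,\dots,gt_d$, because a translation changes $xx^\top$ only by an affine function.

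\emph{Step 1: the functions $z_g$.} Let $\tau\in\cT_g$, and let $Q_\tau$ be the mean of $Q$ over $\tau$. On $\tau$,
\[
z_g=(I-I_g)\big(w-\tfrac12x^\top Q_\tau x\big)+(Q_\tau-Q):\Psi_g .
\]
Since $Q$ is continuous and piecewise linear on $\cT_h$, we have
\[
h^{d/2}\|Q-Q_\tau\|_{L^\infty(\tau)}\le Ch\|\nabla Q\|_{0,\tau}.
\]
Together with the interpolation estimates on $H^2(\tau)$, which hold for $d\le3$, this gives
\[
h^{d/2}\|z_g\|_{L^\infty(\tau)}+h\|\nabla z_g\|_{0,\tau}\le Ch^2\big(\|D^2w-Q\|_{0,\tau}+h\|\nabla Q\|_{0,\tau}\big).
\]
We sum the squares over $\tau$ and use (\ref{Q}). Since $\|P_gz_g\|_b\le\|z_g\|_b+Ch\|z_g\|_a$ by (\ref{duality}), we arrive at
\begin{equation}\label{step1}
\|I_hz_g\|_b+\|P_gz_g\|_b\le Ch^2\kappa(\ell).
\end{equation}

\emph{Step 2: cancellation on edge patches.} We claim that
\begin{equation}\label{step2}
\|P_g(Q:\Psi_g)\|_a\le Ch^2\|Q\|_1 .
\end{equation}
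Let $\phi\in V_g$. The terms of $a(Q:\Psi_g,\phi)$ in which $Q$ is differentiated are bounded by $Ch^2\|Q\|_1\|\phi\|_a$. In the other terms, express $\nabla\phi$ on $K$ through the directional derivatives $\partial_{t_i}\phi$. This leaves finitely many integrals
\[
\int_Kf\,\partial_l\psi\,\partial_{t_i}\phi\,dx,
\]
where $\psi$ is an entry of $\Psi_g$, $f\in H_0^1(K)$ and $\|f\|_{1,K}\le C\|Q\|_{1,K}$. Extend $f$ by zero and $\psi$ periodically.

For a lattice node $y$, let $\Omega_y$ be the union of the lattice cells that contain the edge $[y,y+gt_i]$. Every cell has exactly one edge parallel to $t_i$. So the patches $\Omega_y$ tile $\R^d$, and they are the lattice translates of a single patch. Each of them is therefore a fundamental domain for the periods of $\psi$, and
\[
\int_{\Omega_y}\partial_l\psi\,dx=0 .
\]
On the cells of $\Omega_y$ that lie in $K$, the derivative $\partial_{t_i}\phi$ has one common value $\phi_y$. Let $f_y$ be the mean of $f$ over $\Omega_y$. We sum over the patches that contain a cell of $K$ and apply the Poincar\'e inequality on each patch:
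\begin{align*}
\Big|\int_Kf\,\partial_l\psi\,\partial_{t_i}\phi\,dx\Big|
&=\Big|\sum_y\phi_y\int_{\Omega_y}(f-f_y)\,\partial_l\psi\,dx\Big|\\
&\le Ch^2\sum_yh^{d/2}|\phi_y|\,\|\nabla f\|_{0,\Omega_y}
\le Ch^2\|\nabla\phi\|_{0,K}\|f\|_{1,K}.
\end{align*}
This proves (\ref{step2}).

\emph{Step 3: the sign patterns.} The value of $\Psi_{2h}$ at the node $x_0+h\sum_ij_it_i$ of $K$ depends only on $j$ modulo $2$. Hence, at these nodes,
\[
\Psi_{2h}=\sum_{\sigma\in\{0,1\}^d}\chi_\sigma\Theta_{K,\sigma}
\]
with constant matrices that satisfy $|\Theta_{K,\sigma}|\le Ch^2$. Define $c_\sigma\in V_h^0$ by $c_\sigma=Q:\Theta_{K,\sigma}$ on $K$. Then
\[
I_h(Q:\Psi_{2h})=\sum_\sigma\chi_\sigma c_\sigma,\qquad
\|c_\sigma\|_a\le Ch^2\|Q\|_1,\qquad\|c_\sigma\|_b\le Ch^2\|Q\|_0 .
\]
The definition of $z_g$ gives
\[
P_gw=I_gw+P_gz_g+P_g(Q:\Psi_g),\qquad I_hw-I_{2h}w=I_hz_{2h}+I_h(Q:\Psi_{2h}).
\]
Thus (\ref{dec}) holds with
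\[
v=c_0+P_h(Q:\Psi_h)-P_{2h}(Q:\Psi_{2h}),\qquad R=I_hz_{2h}+P_hz_h-P_{2h}z_{2h}.
\]
The bounds (\ref{dec_est}) follow from (\ref{Q}), (\ref{step1}) and (\ref{step2}).
\end{proof}

We now determine how the smoothing process acts on the three parts of (\ref{dec}).

\begin{lemma}\label{operatorE}
Let $h\le h_0/2$ and $\ell=hm^\alpha$. In each of the cases (A), (B), (C) there is a linear operator $E$ on $V_h$ such that ${\it Smooth}$ turns any initial error $v$ into an error of energy norm at most $\|Ev\|_a$, and
\begin{equation}\label{E12}
\|Ev\|_a\le(1+Cm^{-\alpha})\|v\|_a,\qquad\|Ev\|_a\le C\ell^{-1}\|v\|_b .
\end{equation}
Moreover, for $w\in M(\lambda)$ with $\|w\|_b=1$,
\begin{equation}\label{E3}
\|E(P_h-P_{2h})w\|_a\le C\,\frac{h^2}{\ell}\big(\kappa(\ell)+q^m\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $c\in V_h^0$ and $\sigma\ne0$. At every node $x$ in $\Omega$,
\[
B(\chi_\sigma c)(x)=\frac1{D_x}\sum_ya(\varphi_y,\varphi_x)\chi_\sigma(y)\big(c(y)-c(x)\big)+\frac{c(x)}{D_x}\sum_ya(\varphi_y,\varphi_x)\chi_\sigma(y).
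\]
If $x$ is interior to some $K$, all signs are taken from $K$, and (\ref{rowsum}) applies to the last sum. Otherwise $c(x)=0$, and the signs at the nodes where $c$ vanishes do not matter. In both cases the first term is at most $\max|c(y)-c(x)|$ in modulus, where $y$ runs over the neighbours of $x$. Summing squares gives
\begin{equation}\label{commutator}
\|B(\chi_\sigma c)-\chi_\sigma\mu_\sigma c\|_b\le Ch\|c\|_a .
\end{equation}
If $\omega$ is Lipschitz on each $K$, then taking differences along the edges gives
\begin{equation}\label{product}
\|\omega c\|_a\le C\max_{K\in\cK}\|\omega\|_{W^{1,\infty}(K)}\|c\|_a .
\end{equation}
In each case we take $E=S\Pi$, where $S$ satisfies (\ref{smoothing}), and we show that
\begin{equation}\label{Pi}
\|\Pi(\chi_\sigma c)\|_b\le C\big(h\|c\|_a+q^m\|c\|_b\big).
\end{equation}

\emph{Cases (A) and (B).} Here $\Pi$ is a product of a fixed number of factors $I-\omega_lB$.

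In case (A), the $\omega_l$ are the reciprocals of the $J$ values of the $\mu_\sigma$, and $S=p_{m-J}(B)$. Then $E$ is an admissible comparison polynomial for CG. The operator $S$ satisfies (\ref{smoothing}) with $\alpha=1$, since $2(m-J)+1\ge m/J$.

In case (B), $S$ belongs to the chosen smoother, and we use $B$ with the scalar scaling. The sweep (\ref{sweep}) has the error operator $I-\mu_\sigma^{-1}B$, so the $\omega_l$ are the nodal multipliers $1/\mu_\sigma$.

In both cases
\begin{equation}\label{annihilate}
\prod_l(1-\omega_l\mu_\sigma)=0\qquad\text{inside every $K$, for every $\sigma\ne0$}.
\end{equation}
The factors of $\Pi$ are bounded in $\|\cdot\|_b$, which gives the second estimate in (\ref{E12}). Telescoping and (\ref{calculus}) give
\[
\|(\Pi-I)v\|_b\le C\|Bv\|_b\le Ch\|v\|_a .
\]
The first estimate in (\ref{E12}) then follows from $E=S+S(\Pi-I)$. By (\ref{commutator}), the factor $I-\omega_lB$ maps $\chi_\sigma c$ to $\chi_\sigma(1-\omega_l\mu_\sigma)c$, up to a term of $b$-norm at most $Ch\|c\|_a$. We apply this to one factor after another and use (\ref{product}). The main term vanishes by (\ref{annihilate}), and (\ref{Pi}) holds with $q=0$.

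\emph{Case (C).} Put $L=\lfloor m/2\rfloor$ and $\Pi=(I-B)^L$. Take $S=p_{m-L}(B)$ for CG and $S=(I-B)^{m-L}$ otherwise. Then (\ref{E12}) follows from (\ref{calculus}). Let $c^{(l)}=(1-\mu_\sigma)^lc$. By (\ref{mu_bounds}) and (\ref{product}),
\[
\|c^{(l)}\|_b\le Cq^{2l}\|c\|_b,\qquad\|c^{(l)}\|_a\le C(l+1)q^{2l}\|c\|_a .
\]
We have
\[
\Pi(\chi_\sigma c)=\chi_\sigma c^{(L)}-\sum_{l=0}^{L-1}(I-B)^{L-1-l}\big(B(\chi_\sigma c^{(l)})-\chi_\sigma\mu_\sigma c^{(l)}\big).
\]
The powers of $I-B$ are uniformly bounded in $\|\cdot\|_b$, and $\sum_l(l+1)q^{2l}<\infty$. So (\ref{commutator}) gives (\ref{Pi}).

Finally, we apply $E$ to (\ref{dec}). By (\ref{smoothing}), (\ref{E12}) and (\ref{Pi}),
\[
\|E(P_h-P_{2h})w\|_a\le C\|v\|_a+\frac C\ell\Big(\|R\|_b+\sum_{\sigma\ne0}\big(h\|c_\sigma\|_a+q^m\|c_\sigma\|_b\big)\Big).
\]
Since $h\le\ell$, the bounds (\ref{dec_est}) yield (\ref{E3}).
\end{proof}

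The classical estimate for the left side of (\ref{E3}) is $Ch^2/\ell=Ch/m^\alpha$, so the gain is the factor $\kappa(\ell)+q^m$. We next carry it through one correction step. Put
\[
e_k=e_{h_k}(W_k),\qquad\ell_k=h_km_k^\alpha .
\]

\begin{theorem}\label{onestep}
Assume $\eta_a(H)^2\le G/4$. In each of the cases (A), (B), (C) we have $e_1=0$ and, for $k=2,\dots,n$,
\begin{equation}\label{recursion}
\begin{aligned}
e_k\le{}&\Big(1+\frac C{m_k^\alpha}\Big)\Big(\min\Big\{1,\frac{CH}{\ell_k}\Big\}+C_0\eta_a(H)\Big)e_{k-1}\\
&+Ch_k^2\Big(1+\frac{\kappa(\ell_k)+q^{m_k}}{\ell_k}\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Since $W_1=V_{h_1}$, we have $e_1=0$. Let $\{w_i\}$ be the basis that Lemma \ref{ritz} gives for $W_{k-1}$, and write $\xi=\xi(W_{k-1})$. The source problem on level $k$ has the exact solution $\widehat u_i=P_{h_k}T(\lambda_i^{h_{k-1}}u_i^{h_{k-1}})$. By (\ref{ritz_est}),
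\begin{equation}\label{uhat}
\|\widehat u_i-P_{h_k}w_i\|_a+\|u_i^{h_{k-1}}-P_{W_{k-1}}w_i\|_a\le C_0\xi .
\end{equation}
Put $y_i=(P_{h_{k-1}}-P_{W_{k-1}})w_i$ and $d_i=(P_{h_k}-P_{h_{k-1}})w_i$. By (\ref{uhat}), the initial error $\widehat u_i-u_i^{h_{k-1}}$ differs from $y_i+d_i$ by at most $C_0\xi$ in the energy norm.

The function $P_{W_k}w_i$ is the best approximation of $P_{h_k}w_i$ in $W_k$, and $\widetilde u_i^{h_k}\in W_k$. So Lemma \ref{operatorE} gives
\begin{align*}
\|(P_{h_k}-P_{W_k})w_i\|_a&\le\|P_{h_k}w_i-\widehat u_i\|_a+\|\widehat u_i-\widetilde u_i^{h_k}\|_a\\
&\le\|Ey_i\|_a+\|Ed_i\|_a+(1+Cm_k^{-\alpha})C_0\xi .
\end{align*}
Since $P_Hy_i=0$, the estimates (\ref{duality}) and (\ref{E12}) show that
\[
\|Ey_i\|_a\le(1+Cm_k^{-\alpha})\min\{1,CH/\ell_k\}\|y_i\|_a .
\]
The term $\|Ed_i\|_a$ is bounded by (\ref{E3}), and $\xi\le Ch_k^2+\eta_a(H)e_{k-1}$ by (\ref{xi_e}). Now take the Euclidean norm over $i\in\cI$. Because (\ref{def_e}) does not depend on the basis, this gives (\ref{recursion}).
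\end{proof}

We use the same step numbers as \cite{HanXie}. With $x_k=h_k/h_n=2^{n-k}$, assume
\begin{equation}\label{schedule}
\bar m\,x_k^{\zeta/\alpha}\le m_k\le C_1\bar m\,x_k^{\zeta/\alpha},\qquad k=2,\dots,n .
\end{equation}
Here $\zeta>0$ and $C_1$ are fixed and $\bar m\ge1$. In case (A) we require $\bar m\ge J$. Let $N_k=\dim V_{h_k}$. Let $M_{h_1}$ be the work for the eigenvalue problem in $W_1$, and let $M_H$ bound the work for the assembled eigenvalue problem in $W_k$, $k\ge2$. The following theorem is our main result.

\begin{theorem}\label{main}
In the setting of Section 2, run Algorithm \ref{alg} in one of the cases (A), (B), (C) with the step numbers (\ref{schedule}). For each $\varepsilon\in(0,1]$ there is $\eta_0>0$, depending only on $\varepsilon$, $\lambda$ and the spectrum of (\ref{evp}), with the following property. If $\eta_a(H)\le\eta_0$, then for $i\in\cI$,
\begin{equation}\label{main_est}
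\begin{gathered}
\|u_i^{h_n}-\bar E_{h_n}u_i^{h_n}\|_a\le C\cE,\qquad
\|u_i^{h_n}-\bar E_{h_n}u_i^{h_n}\|_b\le CH\cE,\\
0\le\lambda_i^{h_n}-\bar\lambda_{i,h_n}\le C\cE^2,
\end{gathered}
\end{equation}
where $\cE$ is as follows.
\begin{itemize}
\item[(i)] If (\ref{reg}) holds, then
\[
\cE=q^{\bar m}h_n+h_n^{-\varepsilon}\Big(h_n^{1+r}+H^{r-1}\big(Hh_n^\zeta\big)^{2/(1+\zeta)}\Big).
\]
\item[(ii)] If $\varepsilon<\zeta-1$, then $\cE=(q^{\bar m}+o(1))h_n$ as $h_n\to0$, without (\ref{reg}).
\end{itemize}
The term $q^{\bar m}$ vanishes in cases (A) and (B). If $\zeta<\alpha d$, the total work is
\[
O(\bar mN_n+M_{h_1}+M_H\log N_n).
\]
\end{theorem}

\begin{proof}
Write $h=h_n$. By Lemma \ref{algebraic} it suffices to prove $e_n\le C\cE$. With $C_0$ from (\ref{recursion}), choose $\eta_0$ so that
\[
\eta_0^2\le G/4,\qquad C_0\eta_0\le\min\{1/16,\ 2^\varepsilon-1\}.
\]
By (\ref{schedule}), the product of all the factors $1+Cm_k^{-\alpha}$ is bounded. Hence Theorem \ref{onestep} gives
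\begin{equation}\label{sum}
e_n\le C\sum_{k=2}^n\Gamma_kh_k^2\Big(1+\frac{\kappa(\ell_k)}{\ell_k}+\frac{q^{m_k}}{\ell_k}\Big),
\end{equation}
where
\[
\Gamma_k=\prod_{j=k+1}^n\Big(\min\Big\{1,\frac{CH}{\ell_j}\Big\}+C_0\eta_a(H)\Big).
\]

Define $X\ge1$ by $hX^{1+\zeta}=H$. Every factor of $\Gamma_k$ is at most $2^\varepsilon$. Since $\ell_j\ge hx_j^{1+\zeta}$, there is $C_2\ge1$ such that the $j$-th factor is at most $1/8$ whenever $x_j\ge C_2X$. At most $\log_2(2C_2X)$ indices $j$ fail this condition. Therefore
\begin{equation}\label{Gamma}
\Gamma_k\le x_k^\varepsilon\quad\text{for all }k,\qquad\Gamma_k\le CX^\varepsilon(X/x_k)^3\quad\text{if }x_k>X .
\end{equation}

The terms with $q$ occur only in case (C). We have $\ell_k\ge h_k$ and $m_k\ge\bar m+x_k^{\zeta/\alpha}-1$, so they contribute at most
\[
Cq^{\bar m}h\sum_kx_k^{1+\varepsilon}q^{x_k^{\zeta/\alpha}-1}\le Cq^{\bar m}h .
\]

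To prove (i), let $\delta_k=h_k^2(1+\kappa(\ell_k)/\ell_k)$. If $x_k\le X$, then $hx_k^{1+\zeta}\le H\le h_0$, and (\ref{kappa_r}) gives
\[
\delta_k\le Ch^2x_k^2\big(hx_k^{1+\zeta}\big)^{r-1}\le C\big(h^{1+r}+h^2X^2H^{r-1}\big).
\]
The last step uses that a power of $x$ takes its maximum over $[1,X]$ at an endpoint. If $x_k>X$, then $\ell_k\ge H$, and hence $\delta_k\le Ch^2x_k^2H^{r-1}$. With (\ref{Gamma}), summing two geometric series gives
\[
\sum_{k=2}^n\Gamma_k\delta_k\le CX^\varepsilon\big(h^{1+r}+h^2X^2H^{r-1}\big).
\]
Since $X\le Ch^{-1}$ and $h^2X^2=(Hh^\zeta)^{2/(1+\zeta)}$, this proves (i).

To prove (ii), note that $2+\varepsilon<1+\zeta$. So (\ref{Gamma}) gives
\[
\sum_k\Gamma_kh_k^2\le Ch^2X^{2+\varepsilon}\le Ch^{2-(2+\varepsilon)/(1+\zeta)}=o(h).
\]
Because $\kappa(\ell)/\ell$ is nonincreasing, we also have
\[
\sum_k\Gamma_kh_k^2\frac{\kappa(\ell_k)}{\ell_k}\le h\sum_{j=0}^\infty2^{j(1+\varepsilon-\zeta)}\kappa\big(2^{j(1+\zeta)}h\big).
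\]
This is $o(h)$ by dominated convergence.

On level $k$, smoothing costs $O(m_kN_k)$ operations. The coupling of the functions $\widetilde u_i^{h_k}$ with $V_H$ is assembled by successive restrictions, and the Ritz vectors are formed by successive prolongations. Both cost $O(N_k)$. For $\zeta<\alpha d$,
\[
\sum_km_kN_k\le C\bar mN_n\sum_kx_k^{\zeta/\alpha-d}\le C\bar mN_n .
\]
Since $n=O(\log N_n)$, the proof is complete.
\end{proof}

\begin{remark}
For a simple eigenvalue, choose the sign so that $\beta=b(u^{h_n},\bar u_{h_n})\ge0$. Then $1-\beta\le1-\beta^2=\|u^{h_n}-\bar E_{h_n}u^{h_n}\|_b^2$. So (\ref{main_est}) also bounds $u^{h_n}-\bar u_{h_n}$, which is the error estimated in \cite{HanXie}.
\end{remark}

\begin{corollary}\label{cor_energy}
Assume (\ref{reg}) and (\ref{schedule}) with $1<\zeta<\alpha d$. Let
\[
0<\rho<\min\Big\{r,\frac{\zeta-1}{\zeta+1}\Big\},
\]
and let $\eta_a(H)$ be sufficiently small. In cases (A) and (B), for $i\in\cI$,
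\begin{equation}\label{super}
\|u_i^{h_n}-\bar E_{h_n}u_i^{h_n}\|_a\le Ch_n^{1+\rho},\qquad0\le\lambda_i^{h_n}-\bar\lambda_{i,h_n}\le Ch_n^{2+2\rho},
\end{equation}
uniformly in $H$ and $h_1$. For fixed $H$, $h_1$ and $\bar m$, the work is $O(N_n)$.

In case (C), if $Ch_n^\rho\le\gamma\le1$, then $\bar m=\lceil C\log(2/\gamma)\rceil$ gives an algebraic energy error of at most $\gamma h_n$. For fixed $H$ and $h_1$, the work is $O(N_n\log(2/\gamma))$.
\end{corollary}

\begin{proof}
Condition (\ref{reg}) remains true when $r$ is decreased, so we may assume $\rho<r\le(\zeta-1)/(\zeta+1)$. With $X$ as in the previous proof,
\[
h_n^2X^2H^{r-1}=h_n^{1+r}X^{2-(1-r)(1+\zeta)}\le h_n^{1+r}.
\]
Theorem \ref{main}(i) with $\varepsilon=r-\rho$ gives $\cE\le q^{\bar m}h_n+2h_n^{1+\rho}$, and all the assertions follow.
\end{proof}

\begin{corollary}\label{cor_L2}
Consider case (A) or (B). Assume (\ref{reg}) and (\ref{schedule}) with $0<\zeta<\alpha d$ and fixed $\bar m$. Let $h_1=H\approx h_n^\theta$, where
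\begin{equation}\label{theta}
\max\Big\{1-r,\ \frac2{2+r(1+\zeta)}\Big\}<\theta<1 .
\end{equation}
Then, for $i\in\cI$ and as $h_n\to0$,
\[
\|u_i^{h_n}-\bar E_{h_n}u_i^{h_n}\|_b=o(h_n^2),\qquad\min_{w\in M(\lambda)}\|u_i^{h_n}-w\|_b=O(h_n^2).
\]
The work consists of $O(N_n)$ operations and $O(\log N_n)$ eigenvalue problems of dimension $O(N_n^\theta)$. It is $O(N_n)$ in total if such a problem of dimension $N$ is solved in $O(N^p)$ operations with $p<1/\theta$.
\end{corollary}

\begin{proof}
In Theorem \ref{main}(i) we have
\[
H\cE\le Ch_n^{-\varepsilon}\Big(h_n^{\theta+1+r}+h_n^{\theta r+2(\theta+\zeta)/(1+\zeta)}\Big).
\]
By (\ref{theta}), both exponents in the bracket exceed $2$. We fix $\varepsilon$ smaller than the excess. The condition $\eta_a(H)\le\eta_0$ holds once $h_n$ is small, and the first estimate follows. The second follows from (\ref{ritz_est}), (\ref{xi_e}) and $e_n\le C\cE$. The statements on the work are immediate from Theorem \ref{main}.
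\end{proof}

With CG or Chebyshev smoothing, $\zeta$ may be taken close to $d$. Corollary \ref{cor_energy} then allows every $\rho<\min\{r,1/3\}$ for $d=2$ and every $\rho<r$ for $d=3$. If (\ref{reg}) holds for all $r<1/2$, Corollary \ref{cor_L2} allows every $\theta\in(4/7,1)$ for $d=2$ and every $\theta\in(1/2,1)$ for $d=3$. So the coarse solver may have any exponent $p<7/4$ or $p<2$, respectively.

With a smoother of order $1/2$, Corollary \ref{cor_energy} applies only for $d=3$, where it allows $\rho<\min\{r,1/5\}$. Corollary \ref{cor_L2} applies in case (B) in both dimensions. It does not conflict with \cite{BornemannKrause}, since it uses a correction in a coarse space that grows with $N_n$.

\section{Examples}

This section makes the hypotheses explicit in two situations and proves a lower bound. No computations are reported.

\subsection{Model eigenvalue problem}

Let $\Omega=(0,1)^2$ and $\cA=I$. Let $\cK$ consist of the two triangles that share the diagonal from $(0,0)$ to $(1,1)$, and number these two vertices first and last. Then $h$ is the grid spacing, the stiffness matrix is the five-point matrix, and the three numbers $s_\sigma$ are $4$, $4$ and $8$. So case (A) applies with $J=2$. All eigenfunctions are smooth.

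Hence, for $1<\zeta<2$ and small $H$, plain CG with $m_k=\lceil2\cdot2^{\zeta(n-k)}\rceil$ satisfies (\ref{super}) whenever $1<1+\rho<2\zeta/(1+\zeta)$. This uses only two steps on the finest level. The same bound holds in case (B) with the Chebyshev smoother. For that smoother we show that the exponent is the best one that holds uniformly in $h_1$, even in the weaker $L^2$ norm.

\begin{theorem}\label{lower}
In this example let $\lambda=2\pi^2$ and $1<\zeta<2$, and fix a sufficiently small $H$. Use case (B) with the Chebyshev smoother, the scalar scaling with $\Lambda=8$, and $m_k=\lceil x_k^\zeta\rceil$. There is $c>0$ such that, for every sufficiently small $h_n$, some first level $h_1\approx h_n^{\zeta/(1+\zeta)}$ gives
\[
\|u^{h_n}-\bar E_{h_n}u^{h_n}\|_b\ge c\,h_n^{2\zeta/(1+\zeta)}.
\]
\end{theorem}

\begin{proof}
We construct a linear functional that detects the error of the first level and is almost conserved afterwards.

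Let $u(y)=2\sin\pi y_1\sin\pi y_2$, and fix a cell $\tau\in\cT_H$. On $\tau$, the function $\partial_1\partial_2u$ is not a combination of $u$ and affine functions. So there is a smooth $\phi$, compactly supported inside $\tau$, that is $b$-orthogonal to $u$ and to all affine functions and satisfies $b(\partial_1\partial_2u,\phi)=6/\lambda$. Put $\psi=-\Delta\phi-\lambda\phi$. Then $b(v_H,\psi)=0$ for all $v_H\in V_H$. In this proof the constants may depend on $H$ and $\phi$.

\emph{Step 1: the functional on discrete eigenfunctions.} Choose the signs so that $\bar u_g\to u$ as $g\to0$. The discrete equation gives
\[
b(\bar u_g,\psi)=a(\bar u_g,\phi-I_g\phi)-\lambda b(\bar u_g,\phi-I_g\phi)+(\bar\lambda_g-\lambda)b(\bar u_g,I_g\phi).
\]
The last term is $o(g^2)$, because $b(u,\phi)=0$. Let $\cL=\Delta+\partial_1\partial_2$. For smooth $f$ with compact support, Taylor expansion at a node $x$ gives, up to $O(g^6)$,
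\begin{gather*}
b(\varphi_x,f)=g^2f+\frac{g^4}{12}\cL f,\qquad b(\varphi_x,I_gf)=g^2f+\frac{g^4}6\cL f,\\
a(\varphi_x,I_gf)=-g^2\Delta f-\frac{g^4}{12}(\partial_1^4+\partial_2^4)f .
\end{gather*}
Also $a(\varphi_x,f)=-b(\varphi_x,\Delta f)$. We sum against $\bar u_g(x)$, integrate by parts and use $b(u,\phi)=0$. This yields
\begin{equation}\label{limit}
\lim_{g\to0}\frac{b(\bar u_g,\psi)}{g^2}=\frac1{12}\,b\big((\partial_1^4+\partial_2^4-\cL\Delta+\lambda\cL)u,\phi\big)=\frac\lambda6\,b(\partial_1\partial_2u,\phi)=1 .
\end{equation}

\emph{Step 2: the first level.} Write $h=h_n$, and let $\beta\in(0,1)$ be a number to be fixed later. The constants $C$ below do not depend on $\beta$. Choose $h_1=hx_1$ with $\beta/8\le hx_1^{1+\zeta}\le\beta$. Then
\[
h_1\approx(\beta h^\zeta)^{1/(1+\zeta)},\qquad h_1\le h^{1/2},\qquad\ell_k\le2\beta .
\]
Moreover $h_k^2/\ell_k\approx hx_k^{1-\zeta}$, and the right side increases with $k$. We take $H$ so small that $\eta_a(H)\le\eta_0$ for $\varepsilon=1/2$. Then Theorem \ref{onestep} gives
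\begin{equation}\label{ek_small}
e_k\le C\sum_{j=2}^k2^{(k-j)/2}\frac{h_j^2}{\ell_j}\le C2^{k/2}\frac{h_k^2}{\ell_k}\le Ch^{1/2}.
\end{equation}

\emph{Step 3: smoothing.} On level $k$ the error operator is exactly $\pi_k(B)$, where
\[
\pi_k(t)=p_{m_k}(t)(1-t)(1-2t)^2 .
\]
Since $|\pi_k|\le1$ on $[0,1]$, Markov's inequality gives $|1-\pi_k(t)|\le Cm_k^2t$. Let $\widehat u$ solve the source problem on level $k$, and put $z=\widehat u-u^{h_{k-1}}$. Then $\widetilde u^{h_k}-u^{h_{k-1}}=(I-\pi_k(B))z$. From (\ref{ritz_est}), (\ref{xi_e}), (\ref{uhat}) and (\ref{ek_small}),
\[
\|z\|_b\le C(h_k^2+e_{k-1})\le C2^{k/2}h_k^2/\ell_k .
\]
On $V_{h_k}$ we have $b(\cdot,\psi)=\langle\cdot,\psi_k\rangle$ with $\psi_k(x)=b(\varphi_x,\psi)/8$. As $\psi$ is smooth and compactly supported, $|B\psi_k|\le Ch_k^4$ at all nodes once $h_1$ is small. Thus $\langle B\psi_k,B\psi_k\rangle^{1/2}\le Ch_k^3$, and
\[
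|b(\widetilde u^{h_k}-u^{h_{k-1}},\psi)|=|\langle z,(I-\pi_k(B))\psi_k\rangle|\le C\ell_k^2\|z\|_b\le C\beta\,2^{k/2}h_k^2 .
\]
The sum of these bounds over $k$ is at most $C\beta h_1^2$.

\emph{Step 4: the small eigenvalue problems.} Write $u^{h_k}=\vartheta_k\widetilde u^{h_k}+v_H$ with $v_H\in V_H$. Then
\[
b(u^{h_k},\psi)=\vartheta_kb(\widetilde u^{h_k},\psi),\qquad(I-P_H)u^{h_k}=\vartheta_k(I-P_H)\widetilde u^{h_k}.
\]
By (\ref{ritz_est}), (\ref{xi_e}), (\ref{uhat}), (\ref{ek_small}) and $|\pi_k|\le1$, each of $u^{h_k}$ and $\widetilde u^{h_k}$ lies within $Ch^{1/2}$ of $u$ or $-u$ in the energy norm. Since $(I-P_H)u\ne0$, it follows that $|\vartheta_k|=1+O(h^{1/2})$. There are $O(|\log h|)$ levels, so for small $h$ all the products $|\vartheta_k\cdots\vartheta_n|$ lie in $[1/2,2]$.

Steps 3 and 4 show that
\[
|b(u^{h_n},\psi)|\ge\tfrac12|b(\bar u_{h_1},\psi)|-C\beta h_1^2 .
\]
We now fix $\beta$ so that $C\beta\le1/8$. By (\ref{limit}), the right side is at least $h_1^2/4$ for small $h$. Again by (\ref{limit}),
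\[
|b(\bar E_hu^{h_n},\psi)|\le|b(\bar u_h,\psi)|\le2h^2=o(h_1^2).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{More general eigenvalue problems}

Keep the meshes of the model problem, and let $\cA=(a_{ij})$ be any coefficient as in Section 2. Up to their order, the three functions (\ref{symbol}) are
\[
4a_{11}(x),\qquad4a_{22}(x),\qquad4\big(a_{11}(x)+a_{22}(x)-2a_{12}(x)\big).
\]
So case (B) adds three Jacobi sweeps with these denominators and needs no other setup.

Condition (\ref{reg}) is mild on convex polygons. For the Laplacian on a convex polygon with largest angle $\omega$, the eigenfunctions lie in $H^{2+r}(\Omega)$ for all $0<r<\min\{1/2,\pi/\omega-1\}$; see \cite{Dauge,Grisvard}. Therefore, on every convex polygon and with a sufficiently fine coarse mesh, the CG version of the method of \cite{HanXie} with $\bar m=J$ and $\zeta<2$ close to $2$ attains (\ref{super}) in linear work, for any given
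\[
0<\rho<\min\{1/3,\ \pi/\omega-1\}.
\]

\section{Concluding remarks}

On regularly refined simplicial meshes of convex polytopes, and with a sufficiently fine coarse space, the cascadic method for eigenvalue problems can have an algebraic error of higher order than $h_n$ at linear cost. For constant coefficients, CG removes the leading error by itself. For Lipschitz coefficients, $2^d-1$ explicit Jacobi sweeps do so. Under (\ref{reg}), a coarse space of dimension $O(N_n^\theta)$ then gives the optimal order in $L^2$ as well.

The estimates are asymptotic. Their constants depend on the mesh $\cK$, and in case (A) both $J$ and the constants may be large when $\cK$ has many different cells. The proofs do not cover re-entrant corners or adaptive meshes. We also do not know whether the exponent in (\ref{super}) is sharp for CG, or whether the range (\ref{theta}) can be enlarged.

\begin{thebibliography}{99}

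\bibitem{BabuskaOsborn}
I. Babu\v{s}ka and J. Osborn, Eigenvalue problems, in Handbook of Numerical Analysis, Vol.~II, North-Holland, Amsterdam, 1991, 641--787.

\bibitem{Bey}
J. Bey, Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes, Numer. Math., 85 (2000), 1--29.

\bibitem{BornemannDeuflhard}
F. A. Bornemann and P. Deuflhard, The cascadic multigrid method for elliptic problems, Numer. Math., 75 (1996), 135--152.

\bibitem{BornemannKrause}
F. A. Bornemann and R. Krause, Classical and cascadic multigrid -- a methodical comparison, Preprint SC 96-25, Konrad-Zuse-Zentrum Berlin, 1996.

\bibitem{Brandt}
A. Brandt, Multi-level adaptive solutions to boundary-value problems, Math. Comp., 31 (1977), 333--390.

\bibitem{BrandtsKrizek}
J. Brandts and M. K\v{r}\'{\i}\v{z}ek, Gradient superconvergence on uniform simplicial partitions of polytopes, IMA J. Numer. Anal., 23 (2003), 489--505.

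\bibitem{ChenHuXieLi}
C. Chen, H. Hu, Z. Xie and C. Li, Analysis of extrapolation cascadic multigrid method (EXCMG), Sci. China Ser. A, 51 (2008), 1349--1360.

\bibitem{ChenShiHu}
C. Chen, Z.-C. Shi and H. Hu, On extrapolation cascadic multigrid method, J. Comput. Math., 29 (2011), 684--697.

\bibitem{Dauge}
M. Dauge, Elliptic Boundary Value Problems on Corner Domains, Lecture Notes in Math. 1341, Springer, Berlin, 1988.

\bibitem{Grisvard}
P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

\bibitem{Hackbusch}
W. Hackbusch, Multi-Grid Methods and Applications, Springer, Berlin, 1985.

\bibitem{HanXie}
X. Han and H. Xie, A cascadic multigrid method for eigenvalue problem, arXiv:1409.2923, 2014.

\bibitem{HanXieGPE}
X. Han and H. Xie, A cascadic multigrid method for GPE problem, arXiv:1504.05528, 2015.

\bibitem{HanXieXu}
X. Han, H. Xie and F. Xu, A cascadic multigrid method for eigenvalue problem, J. Comput. Math., 35 (2017), 74--90.

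\bibitem{HuRenHePan}
H. Hu, Z. Ren, D. He and K. Pan, On the convergence of an extrapolation cascadic multigrid method for elliptic problems, Comput. Math. Appl., 74 (2017), 759--771.

\bibitem{LiShuiZikatanov}
Y. Li, H. Shui and L. Zikatanov, Improving accuracy of finite element solutions by smoothing, arXiv:2605.04786, 2026.

\bibitem{LinXie}
Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp., 84 (2015), 71--88.

\bibitem{McLean}
W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, Cambridge, 2000.

\bibitem{ScottZhang}
L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp., 54 (1990), 483--493.

\bibitem{Shaidurov}
V. V. Shaidurov, Some estimates of the rate of convergence for the cascadic conjugate-gradient method, Comput. Math. Appl., 31 (1996), 161--171.

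\bibitem{Urschel}
J. C. Urschel, X. Hu, J. Xu and L. T. Zikatanov, A cascadic multigrid algorithm for computing the Fiedler vector of graph Laplacians, arXiv:1412.0565, 2014.

\bibitem{XieJCP}
H. Xie, A multigrid method for eigenvalue problem, J. Comput. Phys., 274 (2014), 550--561.

\bibitem{XieFMG}
H. Xie, A full multigrid method for eigenvalue problems, arXiv:1409.7944, 2014.

\bibitem{XuHuangChenMa}
F. Xu, Q. Huang, S. Chen and H. Ma, A type of cascadic adaptive finite element method for eigenvalue problem, Adv. Appl. Math. Mech., 12 (2020), 774--796.

\end{thebibliography}

\end{document}
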